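# Byzantine-Resilient Decentralized Optimization with Counts of Byzantine Neighbors: Tight Error Bounds on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative outlier scissor (IOS) of Wu, Chen and Ling gives every honest worker an upper estimate of its number of Byzantine neighbors. This paper determines how small the asymptotic learning error can be made with that information. We consider a known Erdős–Rényi graph with $M$ workers, edge probability $p$ bounded away from one, and average degree $d\gg\log M$. An adversary who sees the graph corrupts at most a fixed fraction $\mu<1/2$ of each honest neighborhood. With exact counts, zero error is achievable below a sharp threshold on $\mu$, equal to $1/2$ for $p\le1/2$ and to $2p(1-p)$ for $p>1/2$. IOS keeps a constant worst-case error on the same graphs. If the counts may be too large by $s\ge1$, the minimax error over all algorithms is $\Theta(\min\{1,s^4/d^2\})$ times the squared heterogeneity. For $1\ll s\ll\sqrt d$ we find the leading constant, exactly in dimension one and within a factor of two in every dimension. The general upper bound uses exponential resources. For constant $p$ and small constant $\mu$, one extra communication round and one convex program per worker attain the optimal order.

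**Index Terms:** Decentralized network, Byzantine attacks, minimax lower bound, random graph.

## I. Introduction

In decentralized learning, workers train a common model by exchanging messages with their neighbors. Some of them may be Byzantine and send arbitrary messages. When data are heterogeneous, an unusual message may come from an attacker or from an honest worker with unusual data. Robust aggregation rules cannot tell which, so they leave a learning error that does not vanish with more iterations.

Wu, Chen and Ling [1] bound this error through the contraction constant $\rho$ of the aggregation rule. In their rule, IOS, worker $n$ discards $q_n$ messages, where $q_n$ estimates its number $B_n$ of Byzantine neighbors. They require $q_n\ge B_n$, and take $q_n=B_n$ when evaluating $\rho$. On Erdős–Rényi graphs with $N$ honest and $B=O(\sqrt N)$ Byzantine workers, their error bound is proportional to $B^2/N$.

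Each $q_n$ is used only by its owner. Taken together, however, these numbers are linear measurements of the Byzantine set. We ask what the best algorithm can do with them, and how accurate they must be. We first review the related work.

**Learning errors under Byzantine attacks.** With a central server, indistinguishability arguments show that heterogeneity forces a positive error [2], [3]. For sparse networks, [4] and [5] analyze robust gossip, and [5] finds the breakdown point in terms of algebraic connectivity up to a constant. Closest to our question is [6]. With exact gradients and label poisoning, it bounds the error of IOS on well-connected networks by the squared Byzantine fraction times the squared heterogeneity. It also proves a matching lower bound for majority-dominant rules. That bound does not cover algorithms that share their counts. The method of [7] converges exactly by identifying attackers statistically, assuming identically distributed honest data and attackers whose data follow other distributions.

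**Identification from reports and sums.** In fault diagnosis [8] and corruption detection [9], an honest node reports the status of each neighbor, whereas our workers know only one number. Recovering a set from subset sums is the coin-weighing problem [10]. The square-root noise threshold for such recovery is due to Dinur and Nissim [11]. Reconstruction with $O(s^2)$ mistakes under noise $s$, and tolerance of arbitrary answers, are studied in [12], [13]. We borrow these ideas. Here the measurement matrix is the possibly sparse network itself, and the unknown set is also the set of measurements that may lie. This coupling determines our thresholds and constants.

We make three contributions.

- **C1)** We prove a lower bound for all algorithms on Erdős–Rényi graphs, with a matching upper bound. For a fixed Byzantine fraction below $1/2$, the error vanishes as the network grows if and only if the counts are accurate to $o(\sqrt d)$.
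- **C2)** For exact counts on these graphs, we find the sharp threshold for zero error. Below it, a linear number of attackers can be identified, whatever they send and however heterogeneous the data are.
- **C3)** For constant edge probability and a small constant Byzantine fraction, we give an efficient rule in the framework of [1] that reaches consensus and has order-optimal error.

## II. Decentralized Stochastic Optimization with Neighbor Counts

Let $\mathcal G$ be an undirected graph on a set $\mathcal V$ of $M$ workers, with adjacency matrix $A$. Worker $n$ has neighborhood $\Gamma_n$ and degree $d_n$. The Byzantine set is $\mathcal B$ and the honest set is $\mathcal N=\mathcal V\setminus\mathcal B$. Put $N=|\mathcal N|$ and $B_n=|\Gamma_n\cap\mathcal B|$. The objective is

$$f(x)=\frac1N\sum_{n\in\mathcal N}f_n(x),\qquad f_n(x)=\mathbb E[f_n(x;\xi_n)],\qquad x\in\mathbb R^D .$$

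The conditions on the costs are those of [1].

**Assumption 1 (Costs).** The function $f$ is bounded below by $f^*$, and each $f_n(\cdot;\xi_n)$ is $L$-smooth. Stochastic gradients are sampled independently and have variance at most $\delta_{\rm in}^2$. For all $x$ and $n\in\mathcal N$, we have $\|\nabla f_n(x)-\nabla f(x)\|\le\delta_{\rm out}$.

Fix $\mu\in(0,1)$. A set $S\subsetneq\mathcal V$ is *admissible* if $|\Gamma_n\cap S|\le\mu d_n$ for every $n\notin S$.

**Assumption 2 (Attackers and counts).** The set $\mathcal B$ is admissible. Each honest worker holds an integer $q_n$ with $B_n\le q_n\le B_n+s$, where the integer $s\ge0$ is the *slack*.

The adversary chooses $\mathcal B$, the counts and the costs after seeing $\mathcal G$. Byzantine workers may send different messages to different neighbors, including false counts.

Workers know $\mathcal G$, $\mu$, $s$, $L$, $\delta_{\rm out}$ and a common initial point $x^0$. An *algorithm* is any synchronous, possibly randomized, protocol on $\mathcal G$ that, given a horizon $K$, produces models $x_n^0,\dots,x_n^{K-1}$. It may use any finite number of messages and samples per iteration. Its *asymptotic learning error* on an instance is

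$$\limsup_{K\to\infty}\ \max_{n\in\mathcal N}\ \frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x_n^k)\|^2. \tag{1}$$

The *minimax error* $\mathrm{Err}^*$ is the infimum over algorithms of the supremum of (1) over instances and attacks.

In [1] the gradient is evaluated at the honest average $\bar x^k$, and disagreement is measured by $H^k=\frac1N\sum_{n\in\mathcal N}\|x_n^k-\bar x^k\|^2$. By smoothness, the two learning errors coincide whenever the time average of $\mathbb E H^k$ vanishes. Our lower bounds therefore hold in the metric of [1] for every algorithm that reaches consensus in this sense.

## III. Limitation of Using the Counts Locally

Throughout, $G(M,p)$ is the Erdős–Rényi graph and $d=pM$. "With high probability" (w.h.p.) refers to the draw of the graph as $M\to\infty$.

**Assumption 3 (Network).** We have $\mathcal G\sim G(M,p)$. Either $p\in(0,1)$ is constant, or $p\to0$ and $d/\log M\to\infty$.

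The algorithm of [1] alternates a local gradient step with an aggregation rule $\mathcal A_n$. The rules have virtual mixing matrix $W$ and contraction constant $\rho$ if, for all honest inputs $y_m$ and all Byzantine messages,

$$\|\mathcal A_n-\bar y_n\|\le\rho\max_{m}\|y_m-\bar y_n\|,\qquad \bar y_n=\sum_m w_{nm}y_m. \tag{2}$$

Here $m$ ranges over $n$ and its honest neighbors, and $W$ is row stochastic.

Suppose (2) holds with finite $\rho$ for every placement of $q_n$ attackers in $\Gamma_n$, as it does for IOS under [1, Theorem 3]. Then $\mathcal A_n$ returns $y_n$ whenever at most $q_n$ received messages differ from $y_n$. We call a rule with this last property *locally filtering*. The following observation adapts the majority-dominance argument of [6] to random graphs.

**Proposition 1 (Error of local filtering).** *Fix $\mu\in(0,1/2)$. Under Assumption 3, w.h.p. there is an instance with $s=0$ on which the algorithm of [1], with any locally filtering rules, has error at least $\mu^2\delta_{\rm out}^2/16$.*

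*Proof.* Fix disjoint sets $\mathcal B$ and $T$ of sizes $\lceil\mu M/2\rceil$ and $\lceil\mu M/4\rceil$. By Chernoff bounds, w.h.p. $\mathcal B$ is admissible and every worker has fewer neighbors in $T$ than in $\mathcal B$.

Give every honest worker the cost $\frac L2\|x-x^0\|^2$, and add $\delta_{\rm out}\langle e,x\rangle$ on $T$, where $e$ is a unit vector. Let the attackers always send $x^0$. By induction, honest workers outside $T$ never leave $x^0$. There the gradient has norm $|T|\delta_{\rm out}/N\ge\mu\delta_{\rm out}/4$. ∎

## IV. Ambiguity and Minimax Learning Error

### A. Confusable Sets

**Definition 1 (Ambiguity).** Two admissible sets $S,S'$ are *confusable* if $U=\mathcal V\setminus(S\cup S')$ is nonempty and

$$\big||\Gamma_n\cap S|-|\Gamma_n\cap S'|\big|\le s\qquad\text{for all }n\in U. \tag{3}$$

The *ambiguity* of $(\mathcal G,\mu,s)$ is

$$\kappa=\max_{S,S'\text{ confusable}}\ \frac12\left(\min\Big\{1,\frac{|S'\setminus S|}{|U|}\Big\}+\min\Big\{1,\frac{|S\setminus S'|}{|U|}\Big\}\right).$$

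The graph is *linked* if deleting any two admissible sets leaves a connected or empty graph.

**Theorem 1 (Reduction to ambiguity).** *Under Assumptions 1 and 2, every graph satisfies*

$$\kappa^2\delta_{\rm out}^2\le\mathrm{Err}^*\le\delta_{\rm out}^2 .$$

*If the graph is linked, then also*

$$\mathrm{Err}^*\le\frac{2D}{D+1}\,\kappa^2\delta_{\rm out}^2 .$$

*If it is linked and $\kappa=0$, every honest worker can identify $\mathcal B$ from the counts alone.*

Appendix A contains the proof. The lower bound uses noiseless, strongly convex quadratics. The upper bound for linked graphs uses exponential communication and computation, and does not assert consensus when $\kappa>0$.

**Remark 1.** The slack need not be known. On linked graphs, a variant of the algorithm that assumes only $q_n\ge B_n$ has error at most $4\kappa^2\delta_{\rm out}^2$, with $\kappa$ evaluated at the actual slack. See Appendix A.

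### B. Ambiguity of Random Graphs

Let $Z$ be standard normal, and define $z_a>0$ by $\mathbb P(|Z|>z_a)=a$. Put

$$\mu^*=\begin{cases}1/2,&p\le1/2,\\ 2p(1-p),&p>1/2.\end{cases}$$

The following is our main result. Implicit constants depend on $\mu$, and on $p$ when $p$ is constant.

**Theorem 2 (Ambiguity of Erdős–Rényi graphs).** *Fix $\mu\in(0,1)$ and let $s=s(M)$. Under Assumption 3, the following hold w.h.p.*

*(a) If $\mu<1/2$, the graph is linked. If $\mu>1/2$, then $\kappa=1$.*

*(b) Let $s=0$. If $\mu<\mu^*$, then $\kappa=0$. If $\mu^*<\mu<1/2$, then $\kappa=\Theta(1/M)$.*

*(c) If $\mu<1/2$ and $s\ge1$, then $\kappa=\Theta(\min\{1,s^2/d\})$.*

*(d) If $\mu<1/2$, $s\to\infty$ and $s=o(\sqrt d)$, then*

$$\kappa=(1+o(1))\,\frac{s^2}{2(1-\mu)(1-p)z_\mu^2\,d}.$$

The proof is in Section VI. Combining the two theorems gives the learning errors.

**Corollary 1.** *Under Assumptions 1–3 and for fixed $\mu$, w.h.p. the minimax error is given by Table I.*

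**Table I. Minimax error on Erdős–Rényi graphs.**

| Slack | Byzantine fraction | $\mathrm{Err}^*/\delta_{\rm out}^2$ |
|---|---|---|
| $s=0$ | $\mu<\mu^*$ | $0$ |
| $s=0$ | $\mu^*<\mu<1/2$ | $\Theta(M^{-2})$ |
| $s\ge1$ | $\mu<1/2$ | $\Theta(\min\{1,s^4/d^2\})$ |
| $1\ll s\ll\sqrt d$ | $\mu<1/2$ | $\dfrac{s^4}{4(1-\mu)^2(1-p)^2z_\mu^4d^2}$, times a factor in $\big[1-o(1),\frac{2D}{D+1}+o(1)\big]$ |
| any $s$ | $\mu>1/2$ | $1$ |

**Example 1.** The Erdős–Rényi experiments of [1] use $p=0.7$, for which $\mu^*=0.42$. The condition $B_n/(d_n+1)<1/3$ used there makes $\mathcal B$ admissible with $\mu=1/3$. On large graphs of this density, the choice $q_n=B_n$ therefore reveals every attacker. Ordinary decentralized SGD can then be run on the honest subgraph. A slack of $\sqrt d$, which is a vanishing fraction of the degree, restores a constant error for every algorithm.

**Example 2.** On the complete graph, any two disjoint sets of size $b=\lfloor\mu(M-1)\rfloor$ are confusable for $\mu<1/2$, even when $s=0$. Hence $\kappa\ge\min\{1,b/(M-2b)\}$. Deleting each edge with probability $1/2$ thus lowers the minimax error from a constant to zero, because the counts become different measurements.

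## V. An Efficient Design for Dense Networks

These results suggest an addition to the design guidelines of [1].

> **Guideline:** On a random network, counts that are accurate to $o(\sqrt d)$ should be exchanged and decoded before they are used to discard messages.

Algorithm 1 does this with one extra round. Its decoder is $\ell_1$ minimization with a sparse corruption term [14], [15]. Its aggregation step is the nearest-neighbor trimming of [5], [17], with the reduced budget

$$r=\left\lfloor\min\Big\{\frac{145s^2}{p(1-p)},\ \mu M\Big\}\right\rfloor .$$

Write $\tilde A=A-p(\mathbf 1\mathbf 1^\top-I)$, with rows $\tilde A_m$.

**Algorithm 1 (Decode, then trim), at honest worker $n$.**

1. Send $q_n$ to all neighbors and receive their reports $\tilde q_m$.
2. Group the neighbors, in index order, into $\ell=\lfloor d_n/2\rfloor$ disjoint pairs $(m_i,m_i')$. Set $h=\sqrt{2\ell p(1-p)}$ and $b_i=(\tilde q_{m_i}-\tilde q_{m_i'})/h$. Let $F$ have rows $(\tilde A_{m_i}-\tilde A_{m_i'})/h$, with column $n$ deleted.
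3. If $145s^2/(p(1-p))>\mu M$, set $\hat S_n=\emptyset$. Otherwise set $\hat S_n=\{j:\hat v_j\ge1/2\}$, where
$$(\hat v,\hat w)\in\arg\min\Big\{\|v\|_1+\|w\|_1:\ \|Fv+w-b\|\le\frac{s}{\sqrt{2p(1-p)}}\Big\}.$$
4. With $\alpha=1/(L\sqrt K)$, repeat for $k=0,\dots,K-1$:
   - Compute $y_n=x_n^k-\alpha g_n$, where $g_n$ averages $K$ fresh stochastic gradients at $x_n^k$.
   - Send $y_n$ and receive the messages $\tilde y_{m,n}$.
   - Obtain $\mathcal U_n$ from $\Gamma_n\setminus\hat S_n$ by removing the $r$ workers whose messages are farthest from $y_n$.
   - Set $x_n^{k+1}=y_n+\frac1M\sum_{m\in\mathcal U_n}(\tilde y_{m,n}-y_n)$.

**Theorem 3 (Contraction, consensus and learning error).** *For each constant $p\in(0,1)$ there is $\mu_0>0$ such that $G(M,p)$ w.h.p. has the following property. For all $\mu\le\mu_0$, all $s\ge0$ and all instances satisfying Assumptions 1 and 2, the rules of Algorithm 1 satisfy (2) with a doubly stochastic $W$ and $\rho\le4r/M$. As $K\to\infty$, $\mathbb EH^k=O(1/K)$ uniformly in $k$. The asymptotic learning error is at most*

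$$\Big(\frac{32r}{p^2M}\Big)^2\delta_{\rm out}^2 .$$

Appendix B contains the proof. The bound is zero for $s=0$. For fixed $\mu$ and $p$, it matches Table I up to a constant for every $s\ge1$. The algorithm does not use $\delta_{\rm out}$.

## VI. Proof of Theorem 2

Lemma 2 in Appendix C shows that, for $\mu<1/2$, the graph is w.h.p. linked and

$$d_n=(1+o(1))d,\qquad |S|\le(\mu+o(1))M,\qquad |U|\ge(1-2\mu-o(1))M, \tag{4}$$

uniformly over workers and admissible pairs. We assume $\mu<1/2$ until the last step.

For a fixed nonzero $v\in\{0,\pm1\}^{\mathcal V}$, let $T$ be its support and $t=|T|$. The variables $X_m=(Av)_m$, $m\notin T$, depend on disjoint sets of edges. They are i.i.d. with variance $\sigma^2=tp(1-p)$. Define

$$R(v)=\{m\notin T:|X_m|>s\},\qquad \pi(v)=\mathbb P(|X_m|>s).$$

For $u\in T$, let $\pi_u(v)=\mathbb P(|X_m|>s\mid A_{mu}=1)$.

When $v=\mathbf 1_S-\mathbf 1_{S'}$, condition (3) is equivalent to

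$$R(v)\subseteq S\cap S'. \tag{5}$$

In words, every worker whose count would expose the difference must be Byzantine under both hypotheses.

Among intervals of a given length, the centered one has the largest Gaussian mass. The Berry–Esseen theorem therefore gives

$$1-\pi(v)\le\mathbb P(|Z|\le s/\sigma)+\frac2\sigma\le\frac{s+2}{\sigma}. \tag{6}$$

**Step 1: A necessary condition for confusability.** Fix $\varepsilon>0$. We show that there is $c>0$ such that, if $s\le c\sqrt d$, then w.h.p. every confusable pair with $S\ne S'$ satisfies

$$\pi(\mathbf 1_S-\mathbf 1_{S'})\le\mu+3\varepsilon. \tag{7}$$

Choose $\gamma\in(0,\varepsilon)$ so that at most $e^{\varepsilon^2M}$ vectors $v$ have $t\le\gamma M$. For each of them, Hoeffding's inequality gives

$$|R(v)|\ge(M-t)\pi(v)-\varepsilon M\ge(\pi(v)-2\varepsilon)M,$$

except with probability $e^{-2\varepsilon^2M}$. W.h.p. this holds for all of them at once. Then (4) and (5) imply (7) for pairs with $t\le\gamma M$.

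Next put $\beta=(1-2\mu)/2$, and fix any sets $S,S'$ with $t>\gamma M$ and $|U|\ge\beta M$. Here $\sigma^2\ge\gamma d(1-p)$. If $c$ is small enough, (6) gives $1-\pi(v)\le5^{-1/\beta}$ for large $M$. By independence, (3) then has probability at most $5^{-M}$. There are at most $4^M$ pairs, so by (4), w.h.p. no confusable pair has $t>\gamma M$. This proves (7).

**Step 2: Upper bounds in (c) and (d).** Take $\varepsilon=1/12$. For $s\le c\sqrt d$, (6) and (7) give $(s+2)/\sigma\ge1/4$, that is,

$$t\le\frac{16(s+2)^2}{p(1-p)}. \tag{8}$$

A pair contributes at most $t/(2|U|)$ to $\kappa$, so $\kappa=O((s+2)^2/d)$. For $s>c\sqrt d$ we use $\kappa\le1$. This gives the upper bound in (c), and also the $O(1/M)$ bound in (b), where $p$ is constant.

For (d), let $\varepsilon$ be small. If $\sigma>s/z_{\mu+4\varepsilon}$, then $\sigma\to\infty$ and (6) gives $\pi(v)\ge\mu+4\varepsilon-o(1)$, contradicting (7). Hence

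$$t\le\frac{s^2}{p(1-p)z_{\mu+4\varepsilon}^2}=o(M),\qquad |U|\ge M-|S|-t\ge(1-\mu-o(1))M .$$

Letting $\varepsilon\downarrow0$ gives the upper bound in (d).

**Step 3: Construction of confusable pairs.** Before drawing the graph, fix $v$ with $t/2$ entries equal to $1$ and $t/2$ equal to $-1$. Let $\bar\pi$ be the largest of $\pi(v)$ and the $\pi_u(v)$. Suppose that, for a fixed $\varepsilon>0$,

$$\bar\pi+t/M\le\mu-\varepsilon. \tag{9}$$

After the graph is drawn, corrupt the workers that would expose $v$:

$$S=R(v)\cup\{j:v_j=1\},\qquad S'=R(v)\cup\{j:v_j=-1\}.$$

These sets satisfy (5). To check admissibility, write, for any worker $n$,

$$|\Gamma_n\cap R(v)|=\sum_{m\notin T\cup\{n\}}A_{mn}\mathbf 1\{|X_m|>s\}.$$

The summands depend on disjoint sets of edges. Each has mean $p\pi(v)$ if $n\notin T$, and $p\pi_n(v)$ if $n\in T$. Also, $|\Gamma_n\cap T|$ is binomial with mean at most $pt$.

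By Bernstein's inequality, each of these two counts exceeds its mean by $\varepsilon d/3$ with probability $e^{-\Omega(d)}=o(1/M)$. So w.h.p., for every $n$,

$$|\Gamma_n\cap(S\cup S')|\le(\mu-\varepsilon/3)d\le\mu d_n.$$

Hoeffding's inequality determines $|U|$, which exceeds $M/2$ by (9). The pair is therefore confusable, and

$$\kappa\ge\frac{t}{2|U|},\qquad |U|=(1-\pi(v))(M-t)+o(M). \tag{10}$$

**Step 4: Lower bounds in (c) and (d).** Let $s\ge1$ and take $v$ as in Step 3, so that $\mathbb EX_m^2\le tp$. Given $A_{mu}=1$, we have $X_m=v_u+X'$ with

$$\mathbb E(X')^2=(t-1)p(1-p)+p^2\le tp .$$

By integrality, $|X_m|>s$ forces $|X'|\ge s$. Markov's inequality gives $\bar\pi\le tp/s^2$.

Put $a=\frac\mu8\min\{M,s^2/p\}$. If $a\ge1$, take $t=2\lfloor a\rfloor\ge a$. Then (9) holds with $\varepsilon=\mu/2$, and $\kappa\ge a/(2M)$. If $a<1$, the empty set and a singleton are confusable, which gives the same inequality. Thus

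$$\kappa\ge\frac{\mu}{16}\min\Big\{1,\frac{s^2}{d}\Big\}.$$

For (d), take the largest even $t$ with $tp(1-p)\le s^2/z_{\mu-2\varepsilon}^2$. Then $t=o(M)$ and $\sigma\to\infty$. By Berry–Esseen, $\pi(v)$ and all $\pi_u(v)$ tend to $\mu-2\varepsilon$, so (9) holds. Apply (10) and let $\varepsilon\downarrow0$.

**Step 5: Exact counts with $p>1/2$.** Let $s=0$. If all nonzero entries of $v$ have the same sign, then $\pi(v)\ge p\ge2p(1-p)$. Otherwise $X_m$ contains, as an independent summand, the difference of two Bernoulli variables. The largest atom of that difference is $1-2p(1-p)$, so again $\pi(v)\ge2p(1-p)$. For $\mu<\mu^*$ and small $\varepsilon$, this contradicts (7). Hence $\kappa=0$.

For $\mu>\mu^*$, use Step 3 with $t=2$. Here $\pi(v)=2p(1-p)$ and $\pi_u(v)=1-p\le2p(1-p)$. Thus (9) holds and $\kappa\ge1/M$.

**Step 6: Exact counts with $p\le1/2$.** Now $R(v)$ may be small, so we show that it occupies too much of the neighborhoods of $T$. By (8), only vectors with $1\le t\le128/p=o(M)$ need to be considered.

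First, $\pi_u(v)\ge1/2$ for each $u\in T$. To see this, write each $A_{mj}$, $j\in T\setminus\{u\}$, as the product of a Bernoulli$(2p)$ variable and an independent fair bit. Condition on the first factors. If they all vanish, then $X_m=v_u\ne0$. Otherwise $X_m$ contains a signed fair bit as an independent summand, so it vanishes with probability at most $1/2$.

For $m\notin T$, let $Y_m=|\Gamma_m\cap T|\,\mathbf 1\{X_m\ne0\}$. These variables are independent and nonnegative, with

$$\mathbb EY_m=p\sum_{u\in T}\pi_u(v)\ge\frac{tp}2,\qquad \mathbb EY_m^2\le tp+(tp)^2\le129\,tp .$$

A sum of independent nonnegative variables falls below its mean by $x$ with probability at most $\exp(-x^2/(2\sum_m\mathbb EY_m^2))$ [18]. Taking $x=\varepsilon td$ gives

$$\sum_{u\in T}|\Gamma_u\cap R(v)|=\sum_{m\notin T}Y_m\ge\Big(\frac12-\varepsilon-o(1)\Big)td, \tag{11}$$

except with probability $\exp(-\varepsilon^2td/258)$. There are at most $(2M)^t$ vectors with support size $t$, and $d/\log M\to\infty$. So w.h.p. (11) holds for all vectors under consideration.

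For a confusable pair, each $u\in T$ lies outside one of $S$ and $S'$. It therefore has at most $\mu d_u$ neighbors in $S\cap S'$. By (5), the left side of (11) is at most $(\mu+o(1))td$. Choosing $\varepsilon<1/2-\mu$ gives a contradiction. Hence $\kappa=0$, which completes (b).

**Step 7: The case $\mu>1/2$.** Fix a worker $n$ and reveal $\Gamma_n$. Split its neighbors evenly between $S$ and $S'$, placing one in both if $d_n$ is odd. Split the remaining workers other than $n$ as evenly as possible.

The unrevealed edges are independent of this choice. So w.h.p. every worker has $(1/2+o(1))d$ neighbors in each set, and both sets are admissible. They satisfy (3) with $U=\{n\}$ and zero slack. Thus $\kappa=1$. ∎

## VII. Conclusions

On Erdős–Rényi graphs, the accuracy of the counts supplied to IOS determines how far its learning error can be improved. Exact counts remove the error entirely below a sharp threshold on the Byzantine fraction. For any fixed fraction below $1/2$, a slack $s\ge1$ costs $\Theta(\min\{1,s^4/d^2\})\delta_{\rm out}^2$, and no algorithm does better. We have not determined whether efficient algorithms attain these limits on sparse graphs, or for Byzantine fractions close to the threshold.

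## Appendix A. Proof of Theorem 1

Write $\delta=\delta_{\rm out}$.

**Lower bound.** We use the usual two-instance argument [2], [3], arranged so that the counts also agree. Take a confusable pair attaining $\kappa$. Put

$$t_1=|S'\setminus S|,\qquad t_2=|S\setminus S'|,\qquad a_i=\min\{1,t_i/|U|\}.$$

Fix a unit vector $e$. Assign costs $f_n(x)=\frac L2\|x\|^2-c_n\delta\langle e,x\rangle$ and counts as follows, ignoring any empty class.

| Workers | $c_n$ | $q_n$ |
|---|---|---|
| $U$ | $0$ | $\max\{\lvert\Gamma_n\cap S\rvert,\lvert\Gamma_n\cap S'\rvert\}$ |
| $S'\setminus S$ | $a_1(1+\lvert U\rvert/t_1)$ | $\lvert\Gamma_n\cap S\rvert$ |
| $S\setminus S'$ | $-a_2(1+\lvert U\rvert/t_2)$ | $\lvert\Gamma_n\cap S'\rvert$ |

These workers run the algorithm, while those in $S\cap S'$ send zeros.

The mean of $c_n$ outside $S$ is $a_1$. The deviations from it have size $a_1$ or $a_1|U|/t_1$, both at most one. The same holds outside $S'$, with mean $-a_2$. By (3), the counts are valid in both cases. This one execution is therefore legal both with $\mathcal B=S$ and with $\mathcal B=S'$.

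The two objectives have gradients $Lx-a_1\delta e$ and $Lx+a_2\delta e$. At every $x$, their squared norms sum to at least $\frac12(a_1+a_2)^2\delta^2=2\kappa^2\delta^2$. Apply this to the models of one worker in $U$. At least one of the two instances has error at least $\kappa^2\delta^2$.

**Upper bound for every graph.** A worker's own average of $K$ stochastic gradients estimates $\nabla f$ with mean squared error at most $\delta^2+\delta_{\rm in}^2/K$. Lemma 1 with $\alpha=1/(L\sqrt K)$ gives $\mathrm{Err}^*\le\delta^2$.

**Upper bound for linked graphs.** Each honest worker $n$ runs its own descent with the same step size. At iteration $k$, it sends $x=x_n^k$ along every simple path starting at $n$, as in [16]. This includes the path of length zero. The endpoint $m$ returns $(q_m,g_m)$ along the same path. Here $g_m$ averages $K$ fresh stochastic gradients at the point received, and the same samples are used for all queries labeled $(n,k)$.

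Messages carry their path and are accepted only from the appropriate neighbor on it. A fully honest path therefore returns the correct answer. Missing answers are replaced by zeros.

Set $\tau=K^{-1/4}$. Call an admissible set $S\not\ni n$ a *candidate* if the following hold for all $m\notin S$:

1. All paths from $n$ to $m$ that avoid $S$ return the same pair $(\hat q_m,\hat g_m)$. At least one such path exists because the graph is linked.
2. $0\le\hat q_m-|\Gamma_m\cap S|\le s$.
3. $\|\hat g_m-\bar g_S\|\le\delta+2\tau$, where $\bar g_S$ is the mean of the $\hat g_m$ outside $S$.

Let $S,S'$ be candidates. Their set $U$ is connected and contains $n$, so they assign the same values to the workers in $U$. By condition 2, they are confusable.

Let $g_U$ be the mean of $\hat g_m$ over $U$. Condition 3 gives $\|g_U-\bar g_S\|\le\delta+2\tau$. Since deviations from a mean sum to zero, we also have

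$$|U|(g_U-\bar g_S)=-\sum_{m\in S'\setminus S}(\hat g_m-\bar g_S).$$

Thus $\|g_U-\bar g_S\|\le\min\{1,|S'\setminus S|/|U|\}(\delta+2\tau)$. Adding the symmetric bound gives

$$\|\bar g_S-\bar g_{S'}\|\le2\kappa(\delta+2\tau). \tag{12}$$

Jung's theorem states that a set of diameter $\Delta$ in $\mathbb R^D$ lies in a ball of radius $\Delta\sqrt{D/(2D+2)}$. Worker $n$ computes the center of the smallest ball containing all candidate means. It projects this center onto the ball of radius $\delta+\tau$ around $g_n$, and uses the result $\hat g$ as its gradient. If there is no candidate, it uses $\hat g=g_n$.

Let $\nu=\max_{m\in\mathcal N}\|g_m-\nabla f_m(x)\|$, with each $g_m$ evaluated at the true query $x$. Then $\mathbb E\nu^2\le M\delta_{\rm in}^2/K$, so $\mathbb P(\nu>\tau)\to0$ as $K\to\infty$.

If $\nu\le\tau$, then $\mathcal B$ is a candidate and $\nabla f(x)$ lies in the projection ball. Hence

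$$\|\hat g-\nabla f(x)\|\le\sqrt{\frac{2D}{D+1}}\,\kappa(\delta+2\tau)+\tau .$$

In every case, $\|\hat g-\nabla f(x)\|\le2\delta+\tau+\nu$. The mean squared error of $\hat g$ is therefore at most $\frac{2D}{D+1}\kappa^2\delta^2+o(1)$, uniformly in $k$. Lemma 1 gives the claimed bound.

**Identification and unknown slack.** If only counts are transmitted, $\mathcal B$ satisfies conditions 1 and 2. Any other admissible set avoiding $n$ that satisfies them is confusable with $\mathcal B$. When $\kappa=0$, this identifies $\mathcal B$.

For Remark 1, choose a candidate for the least slack at which one exists, and use its mean in place of the center. If $\nu\le\tau$, that slack is at most the true one. Then (12) applies with $S'=\mathcal B$, and the same argument gives error at most $4\kappa^2\delta^2$. ∎

## Appendix B. Proof of Theorem 3

We use two published results.

- **Convex concentration** [20, Chapter 7]. A convex $\Lambda$-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by more than $x$ with probability at most $4e^{-x^2/(4\Lambda^2)}$.
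- **Stable recovery** [15, Theorem 1.2]. Suppose $\big|\|\Phi u\|^2-1\big|\le0.2$ for all $2j$-sparse unit vectors $u$. Let $u_0$ be $j$-sparse with $\|\Phi u_0-b\|\le\epsilon$. Then every minimizer of $\|u\|_1$ subject to $\|\Phi u-b\|\le\epsilon$ lies within $8.5\epsilon$ of $u_0$.

**Restricted isometry.** Fix $n$ and condition on $\Gamma_n$, with $d_n\ge pM/2$. For a unit vector $(v,w)$, let $\phi=\|Fv+w\|$. This is a convex function of the edges not incident to $n$.

It is also $(2/h)$-Lipschitz. Indeed, perturbing the edge variables by a vector of norm $a$ changes $A$ by a matrix $E$ with $\|E\|_F=\sqrt2a$. This changes $Fv$ by at most $\sqrt2\|Ev\|/h\le2a/h$.

The matrix $F$ is centered, and the two rows of $\tilde A$ in each pair share exactly one edge. Hence

$$\mathbb E\phi^2=\|w\|^2+\frac1{2\ell}\sum_{i=1}^{\ell}\Big(2\|v\|^2-(v_{m_i}+v_{m_i'})^2\Big)\in\Big[1-\frac1\ell,\,1\Big].$$

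Since $h^2=\Omega(M)$, concentration shows that the median of $\phi$ is $1+O(M^{-1/2})$. Consequently $\mathbb P(|\phi^2-1|>0.1)\le4e^{-cM}$ for some $c=c(p)>0$.

Let $j=\lceil3\mu_0M\rceil$. Take a $1/4$-net of the unit sphere on each support of size $2j$. These nets contain at most $\binom{2M}{2j}9^{2j}$ points in total, which is at most $e^{cM/2}$ for small $\mu_0$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net.

A union bound over net points and workers shows that, w.h.p., every worker's matrix $\Phi=[F,\ I]$ satisfies the hypothesis of stable recovery. We also require $\mu_0\le p^2/16$.

**Decoding.** For honest $m$, we have $\tilde A_m\mathbf 1_{\mathcal B}=B_m-p|\mathcal B|$. An honest pair therefore satisfies $|b_i-(F\mathbf 1_{\mathcal B})_i|\le s/h$.

At most $|\mathcal B|$ pairs contain an attacker. Absorb their residuals into a vector $w_0$. Then $(\mathbf 1_{\mathcal B},w_0)$ is feasible for the decoder, and it is $j$-sparse by (4) applied with $\mu_0$. Thus

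$$\|\hat v-\mathbf 1_{\mathcal B}\|^2\le\frac{8.5^2s^2}{2p(1-p)} .$$

Each misclassified worker contributes at least $1/4$ to the left side, so there are at most $145s^2/(p(1-p))$ of them. If the decoder is skipped, the number of misclassified neighbors is $B_n\le\mu M$. In either case, at most $r$ neighbors are misclassified.

**Contraction.** Set $w_{nm}=1/M$ on honest edges and put the remaining weight on the diagonal. This $W$ is symmetric and stochastic.

Let $R_n$ be the largest distance from $y_n$ to an honest neighbor's message. At most $r$ attackers lie in $\Gamma_n\setminus\hat S_n$, so every retained message is within $R_n$ of $y_n$. The set $\mathcal U_n$ differs from the honest neighborhood in at most $2r$ workers. Therefore

$$\|x_n^{k+1}-\bar y_n\|\le\frac{2r}{M}R_n. \tag{13}$$

Since $R_n\le2\max_m\|y_m-\bar y_n\|$, we obtain $\rho\le4r/M$.

**Consensus.** Put $\theta=p^2/2$ and $\eta=2r/M\le\theta/4$. W.h.p. every two workers have $(p^2+o(1))M$ common neighbors, and by (4) at least $\theta M$ of these are honest. Any two rows of $W$ thus share mass $\theta$, so $W$ contracts diameters by the factor $1-\theta$.

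Let $\Delta^k$ and $\Delta^{k+1/2}$ be the diameters of the honest $x_n^k$ and $y_n$ at iteration $k$. Let $\nu^k=\max_{n\in\mathcal N}\|g_n-\nabla f_n(x_n^k)\|$. By Assumption 1 and (13),

$$\Delta^{k+1/2}\le(1+\alpha L)\Delta^k+2\alpha(\delta_{\rm out}+\nu^k),\qquad \Delta^{k+1}\le(1-\theta/2)\Delta^{k+1/2}.$$

For large $K$ we have $\alpha L\le\theta/4$, so the product of the two factors is at most $1-\theta/4$. Since $\Delta^0=0$, Minkowski's inequality gives

$$\big(\mathbb E(\Delta^{k+1/2})^2\big)^{1/2}\le\frac{8\alpha}{\theta}\Big(\delta_{\rm out}+\sqrt{M/K}\,\delta_{\rm in}\Big). \tag{14}$$

In particular, $\mathbb EH^k=O(1/K)$.

**Learning error.** Since $W$ is doubly stochastic, $\bar x^{k+1}=\bar x^k-\alpha(\nabla f(\bar x^k)+e^k)$, where

$$\|e^k\|\le L\Delta^k+\nu^k+\eta\Delta^{k+1/2}/\alpha .$$

By (14), the root mean square of $e^k$ is at most $8\eta\delta_{\rm out}/\theta+o(1)$ as $K\to\infty$, uniformly in $k$. Here $8\eta/\theta=32r/(p^2M)$. Lemma 1 gives the claimed bound at $\bar x^k$, and consensus transfers it to every honest worker. ∎

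## Appendix C. Auxiliary Lemmas and Their Proofs

**Lemma 1 (Inexact descent).** *If $x^{k+1}=x^k-\alpha(\nabla f(x^k)+e^k)$ and $\alpha\le1/L$, then*

$$\frac1K\sum_{k<K}\|\nabla f(x^k)\|^2\le\frac{2(f(x^0)-f^*)}{\alpha K}+\frac1K\sum_{k<K}\|e^k\|^2 .$$

*Proof.* With $g=\nabla f(x^k)+e^k$, smoothness gives

$$f(x^{k+1})-f(x^k)\le-\alpha\langle\nabla f(x^k),g\rangle+\frac\alpha2\|g\|^2=-\frac\alpha2\|\nabla f(x^k)\|^2+\frac\alpha2\|e^k\|^2 .$$

Sum over $k$. ∎

**Lemma 2 (Admissible sets in random graphs).** *Under Assumption 3 and for fixed $\mu<1/2$, w.h.p. (4) holds and $\mathcal G$ is linked.*

*Proof.* Chernoff bounds give the degree estimate. By [19, Theorem 5.2], $\|A-\mathbb EA\|=O(\sqrt d)$ w.h.p. when $d\ge\log M$. Consequently, for a constant $C$ and all $X,Y\subseteq\mathcal V$,

$$\big|\mathbf 1_X^\top A\mathbf 1_Y-p|X||Y|\big|\le C\sqrt{d|X||Y|}. \tag{15}$$

Suppose each member $n$ of a nonempty set $X$ has at least $\beta d_n$ neighbors in $X$. Then (15) gives

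$$(\beta-o(1))d|X|\le p|X|^2+C\sqrt d\,|X|,$$

so $|X|\ge(\beta-o(1))M$.

Taking $X=\mathcal V\setminus S$ and $\beta=1-\mu$ bounds $|S|$, and hence $|U|$. Taking $\beta=1-2\mu$ shows that every component of the graph induced on $U$ has $\Omega(M)$ workers. By (15), any two sets of that size are joined by an edge. There is therefore only one component. ∎
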